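\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}

\title{\LARGE\bf On the Equivalence of $l_1$ Mean and Variance Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation of a piecewise constant variance from independent Gaussian measurements. One method penalizes the likelihood by the total variation of the inverse variance. Another applies the $l_1$ mean filter to the squared measurements. Wahlberg, Rojas and Annergren showed that the two methods have identical optimality conditions, by computing the sub-differential of each cost function. Our contribution is a proof in which neither sub-differential is computed. When the arguments of the two costs are given the same small displacement, both the penalty and the data cancel from the difference, up to a constant. What remains is a smooth function with zero gradient. The theorem thus reduces to one ordinary derivative.
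\end{abstract}

\section{Introduction}
Locating the times at which a signal changes its level or its spread is a basic task in time series analysis. For the level, a standard convex method is least squares with an $l_1$ penalty on consecutive differences, known as $l_1$ mean filtering, total variation denoising or the fused lasso, \cite{fused}. For the spread, Wahlberg, Rojas and Annergren, \cite{WRA}, put the same penalty on the canonical parameter of the Gaussian likelihood. Their Theorem~1 reduces the resulting problem to mean filtering of the squared data.

Several routes to this result are known. The proof in \cite{WRA} compares two sub-differentials entry by entry, and \cite{RW} compares Karush--Kuhn--Tucker conditions. D\"umbgen and Kovac, \cite[Section~3.2]{DK}, had earlier related the minimizers for exponential families parametrized by the real line, using a characterization by partial sums. Extensions to graphs follow from duality and majorization, \cite{Vu}, and from min-max formulas for the fitted values, \cite{CG}. Related equivalences occur in isotonic regression, \cite{BB}, and in the removal of multiplicative noise, \cite{ST}.

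The proofs in \cite{WRA,RW,DK,Vu,CG} first describe the sub-gradients or the solutions of a total variation problem. We avoid that step by subtracting the two costs before differentiating, which removes every non-smooth term. We keep one observation from \cite{WRA}, implicit also in \cite{DK}: the change of parameter preserves the sign of each jump. That these signs determine the local behavior of the penalty is well known, see \cite[Section~2.2]{DK} and \cite{GSST}. Only the way of comparing the costs is offered as new in the proof.

Section~\ref{sec:problem} defines the two problems, and Section~\ref{sec:mean} recalls two properties of the mean filter. The proof is in Section~\ref{sec:var} and depends on Section~\ref{sec:problem} alone. Section~\ref{sec:ex} illustrates the cancellation, Section~\ref{sec:ext} applies it to other models, and Section~\ref{sec:end} sums up.

\section{Problem Statement}
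\label{sec:problem}
Let $y_1,\dots,y_N$ be measurements, modeled as independent with $y_t\sim\mathcal N(0,s_t)$, and let $\lambda\ge0$. The variance $s_t=\sigma_t^2>0$ and the canonical parameter $\eta_t<0$ are related by the strictly increasing bijection
\begin{equation}\label{eq:link}
s_t=-\frac{1}{2\eta_t}.
\end{equation}
The likelihood problem of \cite{WRA} is to minimize
\begin{equation}\label{eq:W}
W(\eta)=\sum_{t=1}^N\Big[-\frac12\ln(-\eta_t)-\eta_ty_t^2\Big]
+\lambda\sum_{t=2}^N|\eta_t-\eta_{t-1}|,
\qquad \eta\in(-\infty,0)^N,
\end{equation}
and the least squares problem is to minimize
\begin{equation}\label{eq:V}
V(s)=\frac12\sum_{t=1}^N(y_t^2-s_t)^2
+\lambda\sum_{t=2}^N|s_t-s_{t-1}|,
\qquad s\in(0,\infty)^N.
\end{equation}

Both costs are convex functions on open convex sets. For such a function $f$, the sub-differential $\partial f(x)$ consists of the vectors $g$ with $f(u)\ge f(x)+g^T(u-x)$ for all feasible $u$. In particular, the optimality condition is $0\in\partial f(x)$. Write $u=x+\epsilon h$ with $\epsilon>0$. The difference quotient of a convex function is non-decreasing in $\epsilon$, so the definition is the same as
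\begin{equation}\label{eq:def}
g\in\partial f(x)\quad\Longleftrightarrow\quad
g^Th\le f'(x;h):=\lim_{\epsilon\downarrow0}
\frac{f(x+\epsilon h)-f(x)}{\epsilon}
\quad\text{for all }h.
\end{equation}

\section{Mean Estimation}
\label{sec:mean}
For data $z_1,\dots,z_N$ with average $\bar z$, the $l_1$ mean filter is the unique minimizer $\widehat m$ over $\mathbb R^N$ of the strictly convex and coercive cost
\[
V_z(m)=\frac12\sum_{t=1}^N(z_t-m_t)^2+\lambda\sum_{t=2}^N|m_t-m_{t-1}|.
\]
The following two known properties serve only to draw consequences from the theorem.

The first is the $\lambda_{\max}$ result, \cite{KKBG,WRA}. Put $c_k=\sum_{t=1}^k(z_t-\bar z)$. Summation by parts gives
\[
V_z'(\bar z\mathbf 1;h)=\sum_{k=1}^{N-1}\big[c_k(h_{k+1}-h_k)+\lambda|h_{k+1}-h_k|\big].
\]
The increments of $h$ are arbitrary, so $\widehat m=\bar z\mathbf 1$ exactly when $\lambda\ge|c_k|$ for all $k$.

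The second is positivity, compare \cite[Lemma~2.3]{DK}. Suppose that $\lambda>0$ and that the $z_t$ are non-negative and not all zero. If $\widehat m$ is constant, its value is $\bar z>0$. Otherwise, let $h$ be the indicator of the set $I$ on which $\widehat m$ takes its least value $\mu$. Raising these entries slightly shortens at least one jump and lengthens none. Hence
\[
0\le V_z'(\widehat m;h)\le\sum_{t\in I}(\mu-z_t)-\lambda,
\]
which forces $\mu>0$. In both cases every $\widehat m_t$ is positive.

\section{Variance Estimation}
\label{sec:var}
We state Theorem~1 of \cite{WRA} as an equality of sets, valid at every feasible point, for all data and all $\lambda\ge0$.

\medskip\noindent
\textbf{Theorem 1.} \emph{If $\eta$ and $s$ are related by \eqref{eq:link}, then $\partial W(\eta)=\partial V(s)$. In particular, the optimality conditions $0\in\partial W(\eta)$ and $0\in\partial V(s)$ coincide.}

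\medskip\noindent
\textbf{Proof:} Consider $W(\eta+h)-V(s+h)$ for small $h\in\mathbb R^N$. Since \eqref{eq:link} is strictly increasing, the jumps $a=\eta_t-\eta_{t-1}$ and $b=s_t-s_{t-1}$ are both positive, both negative or both zero. For small $x=h_t-h_{t-1}$, the difference $|a+x|-|b+x|$ is then $a-b$, $b-a$ or $0$, so the penalties contribute a constant. The data do too, since the terms $-y_t^2h_t$ cancel. This leaves
\begin{equation}\label{eq:key}
W(\eta+h)-V(s+h)=\text{const}-\frac12\sum_{t=1}^N\big[\ln(-\eta_t-h_t)+(s_t+h_t)^2\big].
\end{equation}
The right-hand side is smooth, and its partial derivatives at $h=0$ are $-1/(2\eta_t)-s_t=0$. Hence $W'(\eta;h)=V'(s;h)$ in every direction $h$, and \eqref{eq:def} gives $\partial W(\eta)=\partial V(s)$.
\hfill\textbf{Q.E.D.}

\medskip
The shortest earlier proof known to us is that of \cite{WRA}. It is also brief in print, but it starts from a formula for the sub-differential of the cost. That formula rests on the sub-differential of the absolute value, the linear chain rule and the sum rule for non-smooth convex functions, \cite[Section~23]{Rock}. It takes a different form at $t=1$ and $t=N$, and its set-valued signs must be selected consistently in neighboring entries. The proof above needs none of these steps. Nor does it replace them by partial sums, multipliers or a dual problem.

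The results of Section~\ref{sec:mean} now transfer, with $z_t=y_t^2$. Let $\lambda>0$ and $y\ne0$. The mean filter $\widehat m$ is positive, so it is the unique solution of \eqref{eq:V}. By Theorem~1, problem \eqref{eq:W} has the unique solution $\widehat\eta_t=-1/(2\widehat m_t)$. This solution is constant exactly when
\[
\lambda\ge\lambda_{\max}=\max_{1\le k\le N}
\Big|\sum_{t=1}^ky_t^2-\frac kN\sum_{t=1}^Ny_t^2\Big|.
\]

\section{Example}
\label{sec:ex}
Take $y=(1,0,2)$ and $\lambda=1$. The points $s=(1,1,3)$ and $\eta=(-\frac12,-\frac12,-\frac16)$ satisfy \eqref{eq:link} and have one tie and one jump. For $\max_t|h_t|<1/6$, substitution gives
\begin{align*}
V(s+h)-V(s)&=|h_2-h_1|+\frac12\sum_{t=1}^3h_t^2,\\
W(\eta+h)-W(\eta)&=|h_2-h_1|-\frac12\sum_{t=1}^3\big[\ln(1-2s_th_t)+2s_th_t\big].
\end{align*}
Neither cost is differentiable at $h=0$, but they share the term $|h_2-h_1|$ and differ only at second order. The common sub-differential is the segment $\{(-u,u,0):|u|\le1\}$. It contains zero, so both points are optimal.

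\section{Two Extensions}
\label{sec:ext}
\subsection{Exponential Families and Graphs}
Replace $-\frac12\ln(-\eta_t)$ by $\psi(\eta_t)$, where $\psi$ is differentiable and strictly convex on an open interval, and replace $y_t^2$ by arbitrary data $z_t$. In both costs, use the penalty $\sum_{i<j}\lambda_{ij}|x_i-x_j|$ with $\lambda_{ij}\ge0$, and let $V$ be defined on $\mathbb R^N$. The map $s_t=\psi'(\eta_t)$ is strictly increasing, so the same cancellations give
\[
W(\eta+h)-V(s+h)=\text{const}+\sum_{t=1}^N\Big[\psi(\eta_t+h_t)-\frac12(s_t+h_t)^2\Big]
\]
for small $h$. The gradient vanishes at $h=0$, and again $\partial W(\eta)=\partial V(s)$. Thus $\eta$ minimizes $W$ exactly when $s$ minimizes $V$, which is the correspondence found in \cite{DK,Vu,CG}.

\subsection{The Multi-Variate Case}
For vector data, \cite{WRA} points out that the ordering argument breaks down. The subtraction shows exactly what is lost. Let $\lambda>0$, let $\Sigma_t$ be positive definite, and put $H_t=-\frac12\Sigma_t^{-1}$ and $Y_t=\mathbf y_t\mathbf y_t^T$. On symmetric matrices with the trace inner product, define
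\begin{align*}
W(H)&=\sum_{t=1}^N\Big[-\frac12\ln\det(-H_t)-\langle H_t,Y_t\rangle\Big]
+\lambda\sum_{t=2}^N\|H_t-H_{t-1}\|_F,\\
V(\Sigma)&=\frac12\sum_{t=1}^N\|Y_t-\Sigma_t\|_F^2
+\lambda\sum_{t=2}^N\|\Sigma_t-\Sigma_{t-1}\|_F.
\end{align*}
Unlike in \cite{WRA}, the fitting term is squared, so that the scalar case is \eqref{eq:V}.

The jumps $A_t=H_t-H_{t-1}$ and $B_t=\Sigma_t-\Sigma_{t-1}$ vanish together, and for such $t$ the penalties cancel under a common displacement $h$. All other terms are differentiable, and both fitting terms have gradient $\Sigma_t-Y_t$. Therefore
\begin{equation}\label{eq:defect}
W'(H;h)-V'(\Sigma;h)=\lambda\sum_{t:\,A_t\ne0}
\Big\langle\frac{A_t}{\|A_t\|_F}-\frac{B_t}{\|B_t\|_F},\;h_t-h_{t-1}\Big\rangle.
\end{equation}
The increments of $h$ are arbitrary, so the directional derivatives all agree exactly when each $A_t$ is a positive multiple of $B_t$.

This can fail at the optimum. Take $N=2$, $Y_1=\operatorname{diag}(3,0)$, $Y_2=\operatorname{diag}(0,4)$ and $\lambda=5/4$. The gradient of $V$ vanishes at $\Sigma_1=\operatorname{diag}(9/4,1)$, $\Sigma_2=\operatorname{diag}(3/4,3)$. Here $B_2=\operatorname{diag}(-3/2,2)$ and $A_2=\operatorname{diag}(-4/9,1/3)$ are not proportional. By \eqref{eq:defect}, $W'(H;\cdot)$ is a non-zero linear form, so $H$ does not minimize $W$.

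\section{Conclusions}
\label{sec:end}
Near corresponding points, the costs of $l_1$ variance filtering and of $l_1$ mean filtering of the squared data differ by a smooth function with zero gradient. This gives the equivalence theorem of \cite{WRA} directly from the definition of a sub-gradient. The argument carries over to one-parameter exponential families on graphs, and it identifies the obstruction for covariance matrices.

\end{document}
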